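\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\diam}{diam}
\newcommand{\R}{\mathbb{R}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}{Example}

\title{A Covering Proof of Convergence for Bounding-Focused Discretizations of Nonconvex Semi-Infinite Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the main convergence theorem of Turan, J\"aschke, and Kannan for \textit{bounding-focused} discretizations of nonconvex semi-infinite programs (SIPs).
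We show that the iterates whose lower bound lies below a given suboptimal level belong to finitely many product sets, none of which can be visited twice.
This single argument replaces both the reduction to the Blankenship--Falk algorithm and the convergence analysis of that algorithm, and it needs no additional assumptions.
We then turn to the companion theorem on \textit{generalized} discretizations.
A smooth example shows that it is false as stated, and the same covering argument proves two corrected versions.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A semi-infinite program (SIP) imposes infinitely many constraints on finitely many variables. We study the problem
\begin{align}
\label{eqn:sip}
v^* := \min_{x \in X} \:\: & f(x) \tag{SIP} \\
\text{s.t.} \:\: & g(x,y) \leq 0, \quad \forall y \in Y. \nonumber
\end{align}
Our standing assumptions are that $X \subset \R^{d_x}$ and $Y \subset \R^{d_y}$ are nonempty and compact, that $f$ and $g$ are continuous, and that a feasible point exists.
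The worst constraint violation at $x$ is measured by the lower-level problem
\begin{equation}
\label{eqn:llp}
G(x) := \max_{y \in Y} \: g(x,y). \tag{LLP}
\end{equation}
Keeping only the constraints indexed by a finite set $Y_d \subset Y$ gives a relaxation, whose minimum is attained and is at most $v^*$:
\begin{align}
\label{eqn:lbp}
\min_{x \in X} \:\: & f(x) \tag{LBP} \\
\text{s.t.} \:\: & g(x,y) \leq 0, \quad \forall y \in Y_d. \nonumber
\end{align}

Blankenship and Falk (BF)~\cite{bf} repeatedly solve~\eqref{eqn:lbp} and enlarge $Y_d$ by a most violated index.
Turan, J\"aschke, and Kannan~\cite{tjk} instead search heuristically for a discretization with a large lower bound.
They adopt the result if it raises the bound by at least $\delta$, and take a BF step otherwise.
Example~\ref{exm:stall} shows the purpose of this test.

\begin{example}
\label{exm:stall}
Let $X = Y = [0,1]$, $f(x) = -x$, and $g(x,y) = x - y$, so that $v^* = 0$.
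Both $Y_d = \emptyset$ and $Y_d = \{1\}$ give the bound $-1$.
If $\delta = 0$, a heuristic that always proposes $\{1\}$ is always obeyed, and the bound never moves.
If $\delta > 0$, the proposal is rejected, and the BF index $y = 0$ closes the gap.
\end{example}

The main convergence theorem of Turan et al.\ \cite[Theorem~1]{tjk} states that the lower bounds tend to $v^*$ for every $\delta > 0$ and every heuristic.\footnote{Result numbers in~\cite{tjk} refer to the version dated June 12, 2025. Those in~\cite{harwood,seidel} refer to the 2019 arXiv versions.}
Their proof shows that the method eventually coincides with the BF algorithm and then cites a convergence result for the latter.
We prove the theorem directly from continuity and compactness.
The idea is that two visits to a small product neighborhood are impossible: the objective varies too little there to allow an accepted proposal in between, so the cut from the first visit survives and excludes the second.

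Section~\ref{sec:disc} describes the algorithms, proves the theorem, and compares the proof with earlier ones.
Section~\ref{sec:genl} treats generalized discretizations.
Section~\ref{sec:ext} records two extensions, and Section~\ref{sec:future} lists remaining questions.
The appendix proves a supplementary iteration bound.

\paragraph*{Notation}
We write $\norm{\cdot}$ for the Euclidean norm and the induced matrix norm.
Diameters $\diam(S)$, open balls $B_\rho(v)$, and projections $\proj_S$ all refer to this norm.

\section{Bounding-focused discretization methods}
\label{sec:disc}

A bounding-focused method may discard its entire discretization, so its relaxations need not be nested.
Such schemes have a long history.
Topkis~\cite{topkis} studies cutting-plane methods that drop inactive constraints, and Eaves and Zangwill~\cite{ez} tie the dropping of cuts to sufficient progress in the objective.
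Pigeonhole arguments for these methods are also known.
Mutapcic and Boyd~\cite[Section~5.2]{mb} bound the number of iterations of a cutting-set method by packing balls under a Lipschitz assumption, and Turan et al.\ \cite[Proposition~3]{tjk} adapt that argument to the BF algorithm.
Bienstock and Sisson~\cite{bs} use a finite net to show that a related scheme terminates.
Our proof is a topological form of this idea, with the covering sets chosen to handle the bound test and the cuts together.

\subsection{Outline of the algorithms}
\label{subsec:outline}

Algorithm~\ref{alg:main} restates \cite[Algorithm~2]{tjk}, allowing an \textit{arbitrary} finite candidate discretization $C^k$.
The four realizations in~\cite{tjk} obtain new points from a heuristically solved max-min problem and form $C^k$ as follows:
\begin{itemize}
\item \texttt{OPT} uses only new points.
\item \texttt{GREEDY} uses $Y^k_d$ and one new point.
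\item \texttt{2GREEDY} uses $Y^k_d \cup \{\hat{y}^k\}$ and one new point.
\item \texttt{HYBRID} follows \texttt{OPT} for a fixed number of iterations and \texttt{GREEDY} afterwards.
\end{itemize}

\begin{algorithm}[t]
\caption{Bounding-focused discretization with arbitrary candidates}
\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input:} $\varepsilon_f \geq 0$, $\delta > 0$, and $Y^1_d = \emptyset$.
\For{$k = 1,2,\dots$}
\State Let $x^k$ be a global minimizer of~\eqref{eqn:lbp} with $Y_d = Y^k_d$, and put $LBD^k := f(x^k)$.
\State Let $\hat{y}^k$ be a global maximizer of~\eqref{eqn:llp} at $x = x^k$. \textbf{Stop} if $G(x^k) \leq \varepsilon_f$.
\State Choose a finite set $C^k \subset Y$. Let $\eta_k$ be the global minimum of~\eqref{eqn:lbp} with $Y_d = C^k$.
\If{$\eta_k \geq LBD^k + \delta$}
\State $Y^{k+1}_d := C^k$. \Comment{acceptance}
\Else
\State $Y^{k+1}_d := Y^k_d \cup \{\hat{y}^k\}$. \Comment{rejection}
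\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

If $\varepsilon_f = 0$ and the algorithm stops at iteration $k$, then $x^k$ is feasible for~\eqref{eqn:sip} and solves a relaxation, so $LBD^k = v^*$.
As usual, the sequence of bounds is then taken to be constant from that iteration on.

\subsection{Convergence guarantees}
\label{subsec:conv}

We begin with the main theorem.

\begin{theorem}[{\cite[Theorem~1]{tjk}}]
\label{thm:main}
Let $\varepsilon_f = 0$ and $\delta > 0$. For any choice of candidates, and in particular for \texttt{OPT}, \texttt{GREEDY}, \texttt{2GREEDY}, and \texttt{HYBRID}, Algorithm~\ref{alg:main} satisfies $\lim_{k \to \infty} LBD^k = v^*$.
\end{theorem}

\begin{proof}
Call $U \times V \subset X \times Y$ a \textit{cell} if $g > 0$ on $U \times V$ and $\abs{f(x) - f(x')} < \delta$ for all $x, x' \in U$.

\textit{No cell is visited twice.}
Suppose a cell contains $(x^j,\hat{y}^j)$ and $(x^k,\hat{y}^k)$ with $j < k$.
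Then $LBD^k - LBD^j < \delta$.
An acceptance raises the bound by at least $\delta$ and a rejection cannot lower it, so iterations $j,\dots,k-1$ are all rejections.
Hence $\hat{y}^j \in Y^k_d$, and $g(x^k,\hat{y}^j) \leq 0$.
But $(x^k,\hat{y}^j)$ lies in the cell, a contradiction.

\textit{Finitely many cells suffice.}
Fix $c < v^*$. Every pair $(x^k,\hat{y}^k)$ with $LBD^k \leq c$ lies in the closed, hence compact, set
\begin{equation}
\label{eqn:gamma}
\Gamma := \bigl\{ (x,y) \in X \times Y : f(x) \leq c, \:\: g(x,y) \geq g(x,z) \text{ for all } z \in Y \bigr\}.
\end{equation}
If $(x,y) \in \Gamma$, then $x$ is infeasible because $f(x) < v^*$, so $g(x,y) = G(x) > 0$.
By continuity, $(x,y)$ has a neighborhood in $X \times Y$ that is a cell.
Finitely many cells therefore cover $\Gamma$, and so $c < LBD^k \leq v^*$ for all but finitely many $k$.
\end{proof}

\paragraph*{Comparison with earlier proofs}
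With the cited results written out, the proof in~\cite{tjk} has three stages:
$(i)$ bound the number of acceptances, which reduces the method to a BF run from some finite initial set;
$(ii)$ extract a convergent subsequence of that run and prove that its limit is feasible;
$(iii)$ prove that this limit is optimal and return from the subsequence to the full sequence of bounds.
For the last two stages it refers to Mitsos~\cite[Lemma~2.2]{mitsos} and Harwood et al.
The proof in~\cite[Lemma~2]{harwood} uses uniform continuity of $g$, a Cauchy estimate, and continuity of the value function $G$.
The shortest version of stage $(ii)$ that we know, given by Seidel and K\"ufer~\cite[Lemma~3.2]{seidel}, instead takes a further subsequence in $Y$ and passes to the limit with shifted indices. Stages $(i)$ and $(iii)$ are still needed with it.

These stages are elementary, but one finite cover replaces all three.
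The proof above does not count acceptances, reduce to another algorithm, or construct a limit point.
It also uses no uniform continuity and no regularity of $G$.
Convergence of the BF algorithm becomes the special case $C^k = Y^k_d$.

\paragraph*{Feasibility and iteration counts}
The fact that no cell is visited twice holds for every $\varepsilon_f \geq 0$.
For $\varepsilon > 0$, the compact set $\{(x,y) \in X \times Y : g(x,y) \geq \varepsilon\}$ is also covered by finitely many cells, so $G(x^k) \geq \varepsilon$ only finitely often.
Hence Algorithm~\ref{alg:main} stops whenever $\varepsilon_f > 0$.
In an infinite run, any accumulation point $\bar{x}$ of $\{x^k\}$ satisfies $g(\bar{x},y) \leq \limsup_k G(x^k) \leq 0$ for all $y \in Y$, and is therefore optimal by Theorem~\ref{thm:main}.
For Lipschitz data, the count can be made explicit.

\begin{proposition}
\label{prop:rate}
Let $\varepsilon_f, \delta > 0$. Suppose $f$ is Lipschitz on $X$ with constant $L_f > 0$, and each $g(\cdot,y)$, $y \in Y$, is Lipschitz on $X$ with constant $L_{g,x} > 0$.
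Then, for any choice of candidates, Algorithm~\ref{alg:main} updates its discretization at most
\[
\left( 1 + \diam(X) \max\left\{ \frac{L_f}{\delta}, \frac{L_{g,x}}{\varepsilon_f} \right\} \right)^{d_x}
\]
times before it stops.
\end{proposition}

When $\delta \geq \varepsilon_f L_f / L_{g,x}$, this is, up to rounding, the $d_x$-dependent expression given for the BF algorithm in~\cite[Proposition~3]{tjk}.
Applying that estimate separately between successive acceptances would introduce an extra factor of up to $1 + (v^* - LBD^1)/\delta$.

\section{Generalized bounding-focused discretizations}
\label{sec:genl}

Seidel and K\"ufer~\cite{seidel} and Djelassi~\cite{djelassi} strengthen discretizations using linearizations of the lower-level solution.
Following Djelassi, Turan et al.\ use the relaxation
\begin{align}
\label{eqn:glbp}
\min_{x \in X} \:\: & f(x) \tag{G-LBP} \\
\text{s.t.} \:\: & g\bigl(x,\proj_Y(Ax + b)\bigr) \leq 0, \quad \forall (A,b) \in Y^G_d, \nonumber
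\end{align}
where $Y^G_d \subset \R^{d_y \times d_x} \times \R^{d_y}$ is finite.
As in their companion convergence statement~\cite[Theorem~5]{tjk}, we assume in this section that $Y$ is convex.
The map $\proj_Y$ is then single-valued and nonexpansive.

\subsection{Outline of the generalized algorithms}

The generalized method~\cite[Algorithm~3]{tjk} is Algorithm~\ref{alg:main} with~\eqref{eqn:glbp} in place of~\eqref{eqn:lbp}.
Candidates are now finite sets of tuples $(A,b)$, and a rejection at iteration $k$ adds the cut
\begin{equation}
\label{eqn:cut}
g\bigl(x, \proj_Y(\hat{y}^k + A^k(x - x^k))\bigr) \leq 0.
\end{equation}
Here $A^k$ is the Jacobian at $x^k$ of the local solution map of~\eqref{eqn:llp} through $\hat{y}^k$ if the regularity conditions listed in~\cite[Theorem~8]{tjk} hold, and $A^k = 0$ otherwise.
We need only one case of this definition.
If $g$ is smooth, no constraint describing $Y$ is active at $\hat{y}^k$, and $\nabla^2_{yy} g(x^k,\hat{y}^k)$ is negative definite, then the conditions hold and $A^k = -(\nabla^2_{yy} g)^{-1} \nabla^2_{yx} g$, evaluated at $(x^k,\hat{y}^k)$.
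The realizations \texttt{G-OPT}, \texttt{G-GREEDY}, \texttt{G-2GREEDY}, and \texttt{G-HYBRID} differ only in their candidates.

\subsection{Convergence guarantees}

The covering argument carries over if ordinary cuts are also kept, or if the slopes $A^k$ do not tend to infinity.
The first safeguard is the one used by Seidel and K\"ufer~\cite{seidel}.

\begin{theorem}
\label{thm:genl}
Let $Y$ be convex, $\varepsilon_f = 0$, and $\delta > 0$. For any choice of candidates, a nonterminating run of the generalized method satisfies $\lim_{k \to \infty} LBD^k = v^*$ under either of the following conditions:
\begin{enumerate}
\item[(a)] each rejection adds the tuple $(0,\hat{y}^k)$ as well as the cut~\eqref{eqn:cut};
\item[(b)] $\liminf_{k \to \infty} \norm{A^k} < \infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Under (a), a rejection adds the constraint $g(x,\hat{y}^k) \leq 0$, and the proof of Theorem~\ref{thm:main} applies unchanged.

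Under (b), choose $M$ such that $\mathcal{K} := \{k : \norm{A^k} \leq M\}$ is infinite.
In the definition of a cell, strengthen the positivity requirement to
\[
g\bigl(x', \proj_Y(y + A(x' - x))\bigr) > 0 \quad \text{for all } x, x' \in U, \:\: y \in V, \:\: \norm{A} \leq M.
\]
If a cell were visited at indices $j < k$ in $\mathcal{K}$, iterations $j,\dots,k-1$ would again be rejections.
Then $x^k$ would satisfy the cut~\eqref{eqn:cut} of iteration $j$, contradicting this requirement.

Now fix $c < v^*$ and let $(\bar{x},\bar{y})$ belong to the set $\Gamma$ in~\eqref{eqn:gamma}.
For $U = X \cap B_\rho(\bar{x})$ and $V = Y \cap B_\rho(\bar{y})$, the projected point above is within $(1+2M)\rho$ of $\bar{y}$.
Since $g(\bar{x},\bar{y}) > 0$, the set $U \times V$ is a cell for small $\rho$.
Thus finitely many cells cover $\Gamma$, and $LBD^k > c$ for some $k \in \mathcal{K}$.
The bounds are nondecreasing and at most $v^*$, which completes the proof.
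\end{proof}

Theorem~5 of~\cite{tjk} asserts convergence with neither (a) nor (b).
Its proof uses one modulus of continuity for all the cuts~\eqref{eqn:cut}, and such a modulus need not exist when the slopes are unbounded.
The next example shows that the statement itself fails, even with $C^\infty$ data on intervals and globally solved max-min problems.
Its iterates halve at each step, as in the counterexample of Harwood et al.\ \cite{harwood} for inexact lower-level solutions, but here every subproblem is solved exactly.

\begin{example}
\label{exm:counter}
Given $\delta > 0$, let $X = Y = [-1,1]$, $f(x) = -\delta x/3$, and
\[
g(x,y) = (1+x)(1-y^2) \exp\bigl( y^2 - a(x)(y - h(x))^2 \bigr), \qquad
a(x) = e^{-1/x^2}, \qquad h(x) = \frac{x}{\pi} \sin\frac{2\pi}{x},
\]
with $a(0) = h(0) = 0$.
Near zero, each derivative of $h$ grows at most polynomially in $1/\abs{x}$. Hence $a$, $ah$, and $ah^2$ are $C^\infty$, and so is $g$.
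For $x \in (-1,1]$ and $y \in Y$,
\begin{equation}
\label{eqn:sign}
g(x,y) \leq 0 \iff \abs{y} = 1.
\end{equation}
The only feasible point is therefore $x = -1$, and $v^* = \delta/3$.
Since $f$ varies by only $2\delta/3$ on $X$, every candidate is rejected.

We compute the cut at an iterate $t = 1/n$, where $n$ is a positive integer. Here $h(t) = 0$ and $h'(t) = -2/t$.
Because $(1-y^2)e^{y^2} < 1$ for $y \neq 0$, the unique lower-level maximizer is $y = 0$, and $G(t) = 1+t > 0$.
Differentiation gives
\[
g_{yy}(t,0) = -2(1+t)a(t) < 0, \qquad g_{yx}(t,0) = 2(1+t)a(t)h'(t).
\]
The regularity conditions thus hold, and the slope is $h'(t) = -2/t$.
The cut reads $g(x,\proj_Y(2 - 2x/t)) \leq 0$.
By~\eqref{eqn:sign}, it removes from $X$ exactly the points of the interval $(t/2, 3t/2)$.

By induction, the feasible set of~\eqref{eqn:glbp} at iteration $k$ is $[-1, 2^{1-k}]$, and $x^k = 2^{1-k}$.
All four generalized algorithms therefore give $LBD^k \to 0 < v^*$.
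\end{example}

\section{Generalizations}
\label{sec:ext}

\paragraph*{Inexact lower-level solutions}
Fix $\alpha \in (0,1]$. Suppose each lower-level solve either certifies $G(x^k) \leq 0$ or returns $\hat{y}^k \in Y$ with $g(x^k,\hat{y}^k) \geq \alpha G(x^k) > 0$, as Harwood et al.\ \cite{harwood} assume for the BF algorithm.
Theorem~\ref{thm:main} remains true.
It suffices to replace $g(x,z)$ by $\alpha g(x,z)$ in~\eqref{eqn:gamma}, since $g$ is still positive on the resulting compact set.

\paragraph*{Multiple semi-infinite constraints}
The proof of Theorem~\ref{thm:main} uses only that $X$ and $Y$ are compact topological spaces.
Finitely many continuous constraints $g_i(x,y) \leq 0$, $y \in Y^i$, with compact index sets are therefore covered by taking $Y$ to be the disjoint union of the sets $Y^i$.
A rejection must add a most violated index from this union, and it may add others.

\section{Future work}
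\label{sec:future}

We leave two questions open.
First, Example~\ref{exm:counter} relies on a smooth function that is not analytic. Does the unmodified generalized method converge when $g$ is real analytic and $X$ and $Y$ are boxes?
Second, the BF algorithm also has an iteration bound with exponent $d_y$~\cite[Proposition~3]{tjk}. Which rules for discarding points preserve such a bound without a factor for the number of acceptances?

\appendix

\section{Proof of Proposition~\ref{prop:rate}}

Put $r := \min\{\delta/L_f, \varepsilon_f/L_{g,x}\}$, and let $j < k$ be iterations at which the algorithm does not stop.
Suppose $\norm{x^k - x^j} < r$. Then $\abs{f(x^k) - f(x^j)} < \delta$, and for all $i, l \in \{j,k\}$,
\[
g(x^i,\hat{y}^l) \geq G(x^l) - L_{g,x} \norm{x^i - x^l} > \varepsilon_f - L_{g,x} r \geq 0.
\]
Thus $\{x^j,x^k\} \times \{\hat{y}^j,\hat{y}^k\}$ is a cell that is visited twice, which is impossible.

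The balls $B_{r/2}(x^k)$ belonging to any $N$ such iterations are therefore disjoint, and their union has diameter at most $\diam(X) + r$.
The isodiametric inequality states that a bounded measurable subset of $\R^{d_x}$ has volume at most that of a ball of the same diameter.
It gives $N r^{d_x} \leq (\diam(X) + r)^{d_x}$, which is the stated bound. \qed

\end{document}
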